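# Strong Equivalence for Justified Models via Open Support Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model of a disjunctive logic program is *justified* if it has an acyclic support graph in the sense of Cabalar and Muñiz. This note asks when two finite programs have the same justified models in every context (strong equivalence), and when those of one are always among those of the other (strong entailment). For propositional programs, we characterise both relations by support graphs with ordered assumptions and prove that both are $\Pi_2^P$-complete. This equivalence is strictly weaker than strong equivalence of forks, although the two semantics assign the same models to every program. We then consider safe, function-free programs with variables, where each ground instance has its own label. Strong equivalence remains decidable and is $\mathrm{coNEXP}^{\mathrm{NP}}$-complete. Strong entailment is undecidable, even from a Datalog program to a Datalog program extended with two binary disjunctive rules.

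## 1 Introduction

To explain the results of Answer Set Programming (ASP), Cabalar and Muñiz (2023) introduced *support graphs*, where each true atom is labelled with a rule that produces it and no rule is used twice. Models with an acyclic support graph are called *justified*. They include the stable models, sometimes properly, and so provide another semantics for disjunction. Aguado et al. (2025) showed that this semantics agrees with two others of quite different origin.

Since a rule produces at most one atom, a disjunction behaves as a resource. The program $a\vee b$ does not justify $\{a,b\}$, but the program that states this rule twice does. Even deleting a repeated rule is therefore unsound. This raises a question that, as far as we know, has not been considered: *when can one part of a program be replaced by another without changing, or without losing, justified models?*

For stable models, both versions of the question are answered by the logic of here-and-there (Lifschitz et al. 2001), and both stay decidable for function-free programs with variables. In this note we answer them for justified models. In the propositional case, we show that a context can only observe which *schedules* a program meets, where a schedule says which atoms are supplied from outside and in what order the others are due. For safe, function-free programs, we show that "without changing" can be decided on a single small domain, whereas "without losing" is undecidable. Thus, mutual inclusion of justified models in all contexts is decidable, but each inclusion by itself is not.

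Section 2 presents the propositional characterisation, its consequences and its complexity. Section 3 deals with variables. Section 4 discusses earlier work, and Section 5 concludes.

## 2 Contexts as Schedules

A *labelled rule* $r$ has the form
$$\ell:\ p_1\vee\dots\vee p_m\leftarrow q_1\wedge\dots\wedge q_n\wedge\neg s_1\wedge\dots\wedge\neg s_j\wedge\neg\neg t_1\wedge\dots\wedge\neg\neg t_h .$$
We write $H(r)=\{p_1,\dots,p_m\}$ and $B^+(r)=\{q_1,\dots,q_n\}$, and denote the whole antecedent by $\mathit{Body}(r)$. A set of atoms in a body stands for its conjunction. The rule is a *constraint* if $m=0$, *non-disjunctive* if $m\le1$, *positive* if $j=h=0$, and *definite* if it is positive and $m=1$.

A *program* is a finite set of rules with distinct labels, which we omit when they are not needed. By $P+R$ we mean the union of $P$ and $R$ after renaming their labels apart, and $mP$ is the sum of $m$ copies of $P$. Interpretations are finite sets of atoms, and $\models$ is classical satisfaction. A rule $r$ is *applicable* in $I$ if $I\models\mathit{Body}(r)$.

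**Definition 1 (Open explanation).** Let $I\models P$. An *open explanation* of $I$ under $P$ is an acyclic directed graph $\langle I,E,\lambda\rangle$, where $\lambda$ is an injective partial function from $I$ to the labels of $P$, such that for each $p\in I$:

1. if $\lambda(p)$ is the label of $r$, then $r$ is applicable in $I$, $p\in H(r)$ and $B^+(r)=\{q\mid(q,p)\in E\}$;
2. if $\lambda(p)$ is undefined, then $p$ has no incoming edges, and is called an *assumption*.

An open explanation without assumptions is an *explanation* as defined by Cabalar and Muñiz. A model is *justified* if it has one. We write $\mathit{JM}(P)$ and $\mathit{SM}(P)$ for the justified and the stable models of $P$. Their Theorems 1 and 2 state that $\mathit{SM}(P)\subseteq\mathit{JM}(P)$, with equality when $P$ is non-disjunctive.

Given $I\models P$, an *$I$-selection* $\sigma$ for $P$ picks an atom $\sigma(r)\in H(r)\cap I$ for every applicable rule $r$. With $I$ understood, we form the definite programs
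$$P_\sigma=\{\sigma(r)\leftarrow B^+(r)\mid r\in P\text{ applicable}\},$$
$$P_{\mathrm{all}}=\{p\leftarrow B^+(r)\mid r\in P\text{ applicable},\ p\in H(r)\cap I\}.$$
For $X\subseteq I$, let $\mathit{Cn}_\sigma(X)$ be the least superset of $X$ closed under $P_\sigma$. Note that $\mathit{Cn}_\sigma(X)\subseteq I$. The next fact is due to Aguado et al. (2025, Theorems 4 and 5). We include a direct proof, since we will reuse its construction.

**Proposition 1.** $I\in\mathit{JM}(P)$ iff $I\models P$ and $\mathit{Cn}_\sigma(\emptyset)=I$ for some $I$-selection $\sigma$.

*Proof.* Given an explanation, put $\sigma(r)=p$ when $r$ labels $p$, and choose arbitrarily for the other applicable rules. This is well defined because $\lambda$ is injective. By induction along the graph, every atom of $I$ is in $\mathit{Cn}_\sigma(\emptyset)$. Conversely, compute $\mathit{Cn}_\sigma(\emptyset)$ one new atom at a time, and label each atom with the rule that produced it. Edges lead from earlier to later atoms. No label is repeated, since $r$ can only produce $\sigma(r)$. □

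**Definition 2 (Strong entailment/equivalence).** $P$ *strongly entails* $Q$, written $P\sqsubseteq Q$, if $\mathit{JM}(P+R)\subseteq\mathit{JM}(Q+R)$ for every program $R$, called the *context*. The programs are *strongly equivalent*, written $P\equiv Q$, if $P\sqsubseteq Q$ and $Q\sqsubseteq P$.

Two properties are immediate. First, $\equiv$ is a congruence: $P\equiv Q$ implies $P+R\equiv Q+R$. Second, if $P\subseteq Q$ and both have the same classical models, then $P\sqsubseteq Q$.

**Definition 3 (Schedule).** A *schedule* is a triple $S=\langle I,<,A\rangle$, where $<$ is a linear order on the interpretation $I$ and $A\subseteq I$. A program $P$ *meets* $S$ if $I\models P$ and $I$ has an open explanation under $P$ in which every assumption belongs to $A$ and precedes all the other atoms reachable from it.

Intuitively, the context supplies the atoms of $A$ when their turn comes, and the program must produce each remaining atom in time.

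**Example 1.** Take the program
$$\ell_1:a\vee b\qquad \ell_2:a\leftarrow x\qquad \ell_3:b\leftarrow x$$
with $I=\{a,b,x\}$ and $A=\{x\}$. It meets the schedule with order $a<x<b$, by labelling $a$ with $\ell_1$ and $b$ with $\ell_3$. It does not meet the one with order $a<b<x$, where both $a$ and $b$ would need $\ell_1$. □

Let $I_{<p}=\{q\in I\mid q<p\}$. The *test program* of $S$ is $T_S=\{p\leftarrow I_{<p}\mid p\in A\}$.

**Proposition 2.** For a program $P$ and a schedule $S=\langle I,<,A\rangle$, the following are equivalent:

- (i) $P$ meets $S$;
- (ii) $I\models P$ and there is an $I$-selection $\sigma$ such that $p\in\mathit{Cn}_\sigma(I_{<p})$ for all $p\in I\setminus A$;
- (iii) $I\in\mathit{JM}(P+T_S)$.

*Proof.* Assume (i), and obtain $\sigma$ from the labelling as in Proposition 1. By induction along the graph, each atom is in the $\mathit{Cn}_\sigma$-closure of the assumptions from which it is reachable. For $p\notin A$, these assumptions all precede $p$. This gives (ii).

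Assume (ii). Then $I\models P+T_S$ and, by induction on $<$, each atom of $I$ is derivable from $P_\sigma\cup T_S$. Proposition 1 gives (iii).

Assume (iii) and take an explanation $G$. Each atom labelled by a rule of $T_S$ belongs to $A$. Turn these atoms into assumptions by erasing their labels and incoming edges. Suppose that $p$ is reachable from an assumption $u$ and that $p<u$. Then $(p,u)$ was an edge of $G$, so $G$ had a cycle. This is impossible, and (i) follows. □

**Theorem 1.** The following are equivalent, where $S$ ranges over the schedules whose atoms occur in $P+Q$:

- (a) $P\sqsubseteq Q$;
- (b) $\mathit{JM}(P+T_S)\subseteq\mathit{JM}(Q+T_S)$ for every $S$;
- (c) $Q$ meets every $S$ that $P$ meets.

*Proof.* Clearly (a) implies (b), and (b) implies (c) by Proposition 2. Assume (c), and let $G$ be an explanation of some $J$ under $P+R$. Fix a topological order $<$ of $G$. Let $I$ consist of the atoms of $J$ that occur in $P+Q$, and let $A$ consist of the atoms of $I$ labelled by rules of $R$.

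An atom labelled by $P$ lies in $I$, and so do its immediate predecessors. Hence, restricting $G$ to $I$ and turning the atoms of $A$ into assumptions yields an open explanation under $P$. All its edges respect $<$, so $P$ meets $\langle I,<,A\rangle$. By (c), so does $Q$. In particular $I\models Q$, and thus $J\models Q+R$.

Let $\tau$ be a selection for $Q$ as in Proposition 2(ii). It is also a $J$-selection. Let $\rho$ be a $J$-selection for $R$ that agrees with the labelling of $G$. Every $p\in J$ follows from earlier atoms under $Q_\tau\cup R_\rho$: either $G$ labels $p$ with a rule of $R$, or $p\in I\setminus A$ and $p\in\mathit{Cn}_\tau(I_{<p})$. By induction and Proposition 1, $J\in\mathit{JM}(Q+R)$. □

**Corollary 1.** Suppose that every model $I$ of $P$ is a model of $Q$, and has a selection $\tau$ for $Q$ such that each subset of $I$ closed under $Q_\tau$ is closed under $P_{\mathrm{all}}$. Then $P\sqsubseteq Q$.

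*Proof.* For any $I$-selection $\sigma$ for $P$ and any $X\subseteq I$, we have $\mathit{Cn}_\sigma(X)\subseteq\mathit{Cn}_\tau(X)$. Apply Proposition 2 and Theorem 1. □

**Corollary 2.** For non-disjunctive programs, $\equiv$ coincides with strong equivalence under stable models.

*Proof.* The two semantics agree in non-disjunctive contexts. Such contexts suffice for $\equiv$ by Theorem 1. They also suffice for stable models, where facts and rules of the form $p\leftarrow q$ separate any two programs that are not strongly equivalent (Lifschitz et al. 2001). □

With disjunction, the two equivalences are incomparable. Repeating $a\vee b$ preserves only the stable one. On the other hand, $\{a\vee b,\ b\leftarrow a,\ \bot\leftarrow\neg a\}$ and the two facts $\{a,\ b\}$ satisfy Corollary 1 in both directions, yet the first program has no stable model.

Contexts with one-atom bodies, which suffice for stable models, are no longer enough.

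**Example 2.** Let $Q$ be the program of Example 1 together with $\bot\leftarrow a\wedge b\wedge\neg x$, and let $P=Q+\{a\vee b\}$. In the context $x\leftarrow a\wedge b$, only $P$ justifies $\{a,b,x\}$.

Now let $R$ have at most one positive body atom per rule. We claim that $\mathit{JM}(P+R)=\mathit{JM}(Q+R)$. As $Q\sqsubseteq P$, it suffices to consider an explanation under $P+R$ that uses both copies of $a\vee b$. There, $a$ and $b$ have no incoming edges, and $x$ is true by the constraint. All in-degrees are at most one, so $x$ is reachable from at most one of $a,b$. Relabelling the other with $\ell_2$ or $\ell_3$ creates no cycle and frees one copy. □

Call a *phase* of a schedule any maximal interval of $\langle I,<\rangle$ disjoint from $A$. A non-disjunctive program has only one $I$-selection, so Proposition 2(ii) can be checked for each $p$ separately. Schedules with at most one phase then suffice. In general, no fixed number does.

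**Proposition 3.** For every $k\ge1$ there are positive programs $P\not\equiv Q$ that meet the same schedules with at most $k$ phases.

*Proof.* Let $Q$ consist of
$$\ell_i:a_i\vee b\leftarrow x_i\quad(1\le i\le k),\qquad\quad a_i\leftarrow x_{i+1}\quad(1\le i\le k),$$
and let $P$ add $\ell:a_1\vee b\leftarrow x_1\wedge\dots\wedge x_{k+1}$. The classical models coincide, so $Q\sqsubseteq P$. Consider the order
$$x_1<a_1<x_2<\dots<a_k<x_{k+1}<b\tag{1}$$
with $A=\{x_1,\dots,x_{k+1}\}$. To meet this schedule, each $a_i$ must be labelled with $\ell_i$. Then $P$ can label $b$ with $\ell$, but $Q$ has no rule left for it. So $P\not\equiv Q$.

Now suppose that $P$ meets some $\langle I,<,A\rangle$ through a graph $G$, and $Q$ does not meet it. Then $G$ uses $\ell$. It does not use it for $a_1$, which could be relabelled with $a_1\leftarrow x_2$. So $\ell$ labels $b$, and all the $x_i$ are assumptions preceding $b$. Moreover $b\notin A$, because otherwise $b$, having no outgoing edges, could become an assumption.

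If some $\ell_i$ were unused or could be freed, it could replace $\ell$. Hence $\ell_i$ labels $a_i$, and $x_i<a_i$. We have $a_i\notin A$, or else $a_i$ could become an assumption. We also have $a_i<x_{i+1}$, or else $a_i$ could be relabelled with $a_i\leftarrow x_{i+1}$. Therefore (1) holds, its atoms alternate between $A$ and $I\setminus A$, and there are at least $k+1$ phases. □

We next compare $\equiv$ with the closest known relation. The *forks* of Aguado et al. (2019) extend formulas with a connective $\mid$ such that $\mathit{SM}(F\mid G)=\mathit{SM}(F)\cup\mathit{SM}(G)$. Conjunction, and implication from a formula, distribute over it. Forks are strongly equivalent, written $F\cong G$, if $\mathit{SM}(F\wedge L)=\mathit{SM}(G\wedge L)$ for every fork $L$.

Let $P^{|}$ be the conjunction of the rules of $P$, with $\vee$ replaced by $\mid$. For a formula $L$, the laws above make $\mathit{SM}(P^{|}\wedge L)$ the union of the sets $\mathit{SM}(P'\wedge L)$, where $P'$ keeps one atom from each non-empty head of $P$. Aguado et al. (2025, Theorem 4) proved that $\mathit{JM}(P)=\mathit{SM}(P^{|})$ for every program. This agreement does not extend to strong equivalence.

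**Proposition 4.** $P^{|}\cong Q^{|}$ implies $P\equiv Q$. The converse fails, even for positive programs.

*Proof.* For the implication, take $L=R^{|}$. For the converse, let $P$ be
$$\ell_1:a\vee b\leftarrow x\qquad\ell_2:a\vee b\leftarrow y\qquad\ell_3:a\vee b\leftarrow x\wedge y$$
and let $Q$ consist of $\ell_1$ and $\ell_2$. Clearly $Q\sqsubseteq P$. These rules can label only two atoms, so an explanation under $P+R$ that uses $\ell_3$ leaves $\ell_1$ or $\ell_2$ unused. Putting that label in place of $\ell_3$ merely deletes an edge. Hence $P\equiv Q$.

Let $L=(x\vee y)\wedge(a\to x)\wedge(a\to y)$, with ordinary disjunction, and let $I=\{x,y,a,b\}$. If we keep $a,a,b$ in the three heads of $P$, then $I$ is the only model together with $L$. So $I\in\mathit{SM}(P^{|}\wedge L)$.

For $Q$, every choice leaves a smaller model. This model is $\{x,b\}$ if $\ell_1$ keeps $b$, it is $\{y,b\}$ if $\ell_2$ keeps $b$, and it is $\{x,y,a\}$ otherwise. So $I\notin\mathit{SM}(Q^{|}\wedge L)$. □

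Sensitivity to repetition turns out to be the only obstacle to eliminating disjunction.

**Theorem 2.** $P$ is strongly equivalent to a non-disjunctive program (possibly with double negation) iff $P\equiv 2P$.

*Proof.* If $N$ is non-disjunctive, then $N\equiv2N$ by Corollary 1. So $P\equiv N$ gives $2P\equiv2N\equiv N\equiv P$.

Conversely, let $N$ replace each $r\in P$ by the constraint $\bot\leftarrow\mathit{Body}(r)\wedge\bigwedge_{p\in H(r)}\neg p$ and the rules $p\leftarrow\mathit{Body}(r)\wedge\neg\neg p$ for $p\in H(r)$. Let $m\ge1$ bound the head sizes in $P$. The programs $N$ and $mP$ have the same classical models.

In each model, $N_{\mathrm{all}}=(mP)_{\mathrm{all}}=P_{\mathrm{all}}$. Both programs have a selection yielding all of $P_{\mathrm{all}}$: for $mP$, let the copies of each applicable rule cover its true head atoms. Thus $N\equiv mP$ by Corollary 1. If $P\equiv2P$, congruence gives $P\equiv mP\equiv N$. □

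**Theorem 3.** For propositional programs, deciding $P\sqsubseteq Q$ and deciding $P\equiv Q$ are both $\Pi_2^P$-complete. Hardness holds already when $Q$ is positive and constraint-free and $P=2Q$.

*Proof.* By Theorem 1, $P\sqsubseteq Q$ says that, for every schedule and every selection witnessing Proposition 2(ii) for $P$, some selection witnesses it for $Q$. These objects have polynomial size and can be checked in polynomial time. This proves membership.

For hardness, take $\forall\alpha\exists\beta\,\varphi(\alpha,\beta)$, with $\alpha,\beta\in\{0,1\}^n$, $n\ge1$, and $\varphi$ in conjunctive normal form. The atoms $x_b(i)$ and $y_b(i)$ stand for $\alpha_i=b$ and $\beta_i=b$. Let $[\alpha,\beta]$ be the set of facts $x_{\alpha_i}(i)$ and $y_{\beta_i}(i)$, for all $i$. Let $D$ contain $c_j\leftarrow l$ for each atom $l$ standing for a literal of the $j$-th clause, together with $z\leftarrow\bigwedge_jc_j$. We only use the following property:

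> $(\ast)$ $D$ is definite, no $x_b$ or $y_b$ atom occurs in its heads, and the least model of $D+[\alpha,\beta]$ contains $z$ iff $\varphi(\alpha,\beta)$ holds.

Let $Q$ consist of $D$ and, for each index $i$ and $b\in\{0,1\}$, the rules
$$x_0(i)\vee x_1(i)\ \ \text{(two copies)},\qquad y_0(i)\vee y_1(i),\qquad z\leftarrow y_0(i)\wedge y_1(i),\qquad y_b(i)\leftarrow z.\tag{2}$$
We always have $Q\sqsubseteq2Q$. We show that $2Q\sqsubseteq Q$ iff the quantified formula is true.

Suppose it is true, and let $I\models Q$. We build a selection $\tau$ for Corollary 1, noting that $(2Q)_{\mathrm{all}}=Q_{\mathrm{all}}$. Let the two copies of each $x$-disjunction cover its true head atoms.

- If $z\notin I$, each $y$-disjunction has exactly one true head atom, so $Q_\tau=Q_{\mathrm{all}}$.
- If $z\in I$, all the $y_b(i)$ are in $I$. Choose $\alpha$ with every $x_{\alpha_i}(i)$ in $I$, choose $\beta$ with $\varphi(\alpha,\beta)$, and let $\tau$ select the atoms $y_{\beta_i}(i)$. A subset of $I$ closed under $Q_\tau$ is a model of $D+[\alpha,\beta]$, so it contains $z$. By the last rule of (2), it is closed under $Q_{\mathrm{all}}$.

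Hence $2Q\sqsubseteq Q$.

Suppose instead that $\varphi(\alpha,\beta)$ fails for some $\alpha$ and all $\beta$. In $2Q$, keep the head atom $x_{\alpha_i}(i)$ in every copy of the $i$-th $x$-disjunction, and keep different atoms in the two copies of each $y$-disjunction. Let $I$ be the least model of the resulting definite program. Then $I\in\mathit{JM}(2Q)$ by Proposition 1. Also, $z\in I$ and no $x_{1-\alpha_i}(i)$ is in $I$.

Any $I$-selection $\tau$ for $Q$ therefore picks from the disjunctions exactly the atoms $[\alpha,\beta]$, for some $\beta$. By $(\ast)$, the least model of $D+[\alpha,\beta]$ contains neither $z$ nor any pair $y_0(i),y_1(i)$. So it is closed under $Q_\tau$. Thus $z\notin\mathit{Cn}_\tau(\emptyset)$ for every $\tau$, and $I\notin\mathit{JM}(Q)$. □

Consequently, unless $\Pi_2^P=\mathrm{coNP}$, the relation $\equiv$ cannot be equality of models in any logic that, like here-and-there, has interpretations of polynomial size and polynomial-time satisfaction.

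## 3 Comparing programs with variables

Atoms may now contain constants and variables, but no function symbols. All programs, including contexts, are *safe*: each variable of a rule occurs in its positive body. A *Datalog program* is a safe definite program.

For a finite set $C$ containing the constants of $P$, the grounding $\mathit{gr}(P,C)$ has one instance for each rule and each substitution of its variables by elements of $C$. As proposed by Cabalar and Muñiz (2023, Section 3), an instance is labelled with the label of the rule together with the substitution.

We put $\mathit{JM}(P)=\mathit{JM}(\mathit{gr}(P,C))$. This does not depend on $C$. Indeed, by safety and induction along an explanation, a justified model only mentions constants of $P$. In such an interpretation, no instance mentioning another constant is applicable. Definition 2 now applies unchanged.

For given $P$ and $Q$, let $K$ be the set of their constants and $k$ the largest number of variables in one of their rules. Let $K^+$ be $K$ extended with $k$ new constants.

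**Proposition 5.** For finite $C\supseteq K$, we have $\mathit{gr}(P,C)\sqsubseteq\mathit{gr}(Q,C)$ iff $\mathit{JM}(P+R)\subseteq\mathit{JM}(Q+R)$ for all $R$ with constants in $C$.

*Proof.* From left to right, use the context $\mathit{gr}(R,C)$. From right to left, the test programs in Theorem 1(b) are safe and have their constants in $C$. □

So $P\sqsubseteq Q$ holds iff it holds for the groundings over every finite $C\supseteq K$. Moreover, if it holds over $C$, it holds over every $C'$ with $K\subseteq C'\subseteq C$. For equivalence, we can also pass to larger domains.

**Theorem 4 (Locality).** For safe, function-free programs, $P\equiv Q$ iff $\mathit{gr}(P,K^+)\equiv\mathit{gr}(Q,K^+)$.

*Proof.* Only the direction from right to left remains. Fix a finite $C\supseteq K$, and let $\mathcal U$ be the family of subsets of $C\setminus K$ with at most $k$ elements. By Proposition 5 and renaming of constants,
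$$\mathit{gr}(P,K\cup U)\equiv\mathit{gr}(Q,K\cup U)\qquad\text{for all }U\in\mathcal U.\tag{3}$$

The *type* of a ground instance is the set of constants outside $K$ used by its substitution. Every type belongs to $\mathcal U$. For $\mathcal F\subseteq\mathcal U$, let $P[\mathcal F]$ collect the instances in $\mathit{gr}(P,C)$ whose type is in $\mathcal F$, and define $Q[\mathcal F]$ likewise.

We prove $P[\mathcal F]\equiv Q[\mathcal F]$ for every family $\mathcal F\subseteq\mathcal U$ closed under subsets, by induction on $|\mathcal F|$. The empty family is trivial. Otherwise, take a maximal $U\in\mathcal F$. Let $\mathcal F'=\mathcal F\setminus\{U\}$, and let $\mathcal B\subseteq\mathcal F'$ be the family of proper subsets of $U$. The induction hypothesis applies to both $\mathcal F'$ and $\mathcal B$. Using congruence,
$$\begin{aligned}
P[\mathcal F]&=P[\mathcal F']+P[\{U\}]\\
&\equiv Q[\mathcal F'\setminus\mathcal B]+Q[\mathcal B]+P[\{U\}]&&\text{by the hypothesis for }\mathcal F'\\
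&\equiv Q[\mathcal F'\setminus\mathcal B]+P[\mathcal B]+P[\{U\}]&&\text{by the hypothesis for }\mathcal B\\
&=Q[\mathcal F'\setminus\mathcal B]+\mathit{gr}(P,K\cup U)\\
&\equiv Q[\mathcal F'\setminus\mathcal B]+\mathit{gr}(Q,K\cup U)&&\text{by (3)}\\
&=Q[\mathcal F].
\end{aligned}$$
Taking $\mathcal F=\mathcal U$ gives $\mathit{gr}(P,C)\equiv\mathit{gr}(Q,C)$. □

**Theorem 5.** For safe, function-free programs, deciding $P\equiv Q$ is $\mathrm{coNEXP}^{\mathrm{NP}}$-complete. Hardness holds already when $Q$ is positive and constraint-free and $P=2Q$.

*Proof.* The groundings over $K^+$ can be built in exponential time, so membership follows from Theorems 3 and 4.

For hardness, let $\mathcal L\in\mathrm{coNEXP}^{\mathrm{NP}}$. By padding and the quantifier characterisation of $\Pi_2^P$, there are a polynomial $q$ and a deterministic polynomial-time machine $M$ such that, with $n=q(|w|)$,
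$$w\in\mathcal L\quad\text{iff}\quad\forall\alpha\in\{0,1\}^{2^n}\ \exists\beta\in\{0,1\}^{2^n}:\ M\text{ accepts }(w,\alpha,\beta).$$

We use the standard Datalog simulation of exponential-time machines (Dantsin et al. 2001, proof of Theorem 4.5). It is constructible in polynomial time and represents instants and tape positions by tuples over $\{0,1\}$. We make it safe by guarding each variable with a predicate $\mathit{bit}$, defined by the facts $\mathit{bit}(0)$ and $\mathit{bit}(1)$. We let the rules for the initial tape read $\alpha_i$ and $\beta_i$ from atoms $x_b(i)$ and $y_b(i)$, for $i\in\{0,1\}^n$, and we let $z$ signal acceptance. The resulting program $D$ satisfies $(\ast)$, with acceptance in place of $\varphi$.

Build $Q$ as in (2), where $i$ is now a tuple of $n$ variables, each guarded by $\mathit{bit}$ in the body. If $w\notin\mathcal L$, the last part of the proof of Theorem 3 applies over the constants $\{0,1\}$ and gives $\mathit{JM}(2Q)\ne\mathit{JM}(Q)$.

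If $w\in\mathcal L$, take any finite $C\supseteq\{0,1\}$ and any $I\models\mathit{gr}(Q,C)$. The guard of every $i\in\{0,1\}^n$ is true in $I$, and those of other tuples may be true too. Let $\tau$ cover the true head atoms of every applicable $x$-disjunction.

- If $z\notin I$, every applicable $y$-disjunction has exactly one true head atom. So $\tau$ yields all of $\mathit{gr}(Q,C)_{\mathrm{all}}$.
- If $z\in I$, select the $y$-atoms as in Theorem 3 for $i\in\{0,1\}^n$, and arbitrarily for the other tuples. A subset of $I$ closed under the selected rules contains $z$, and so contains both $y_0(i)$ and $y_1(i)$ whenever it contains the guard of $i$. Hence it is closed under $\mathit{gr}(Q,C)_{\mathrm{all}}$.

Corollary 1 applies over every $C$, and $2Q\equiv Q$. □

The proof of Theorem 4 first replaces rules of $P$ by rules of $Q$, and then changes some of them back. It therefore needs both directions of the equivalence. This is unavoidable: for entailment, no computable number of constants suffices. The reduction uses the rules $a\vee b$ and $a\vee c$, with which Cabalar and Muñiz separated justified from stable models, once for each vertex of a graph.

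**Theorem 6 (Undecidability).** It is undecidable whether $P\sqsubseteq Q$, even if $P$ is a Datalog program and $Q$ is a Datalog program extended with the two rules
$$a(X)\vee b(X)\leftarrow v(X),\qquad\qquad a(X)\vee c(X)\leftarrow v(X).\tag{4}$$

*Proof.* It is undecidable whether a context-free grammar $\Gamma$ in Chomsky normal form generates all of $\{0,1\}^+$ (see Hopcroft and Ullman 1979). Let $N_0$ be its start symbol. We use two constants $s,t$, a binary predicate for each nonterminal, and binary predicates $e_0,e_1$. A ground atom $e_j(d,d')$ is an *arc* from $d$ to $d'$ with letter $j$. Below, $j$ ranges over $\{0,1\}$.

The program $D$ collects the vertices, and derives $g$ when some path from $s$ to $t$ spells a word of $\Gamma$:
$$\begin{gathered}
v(s)\qquad v(t)\qquad v(X)\leftarrow e_j(X,Y)\qquad v(Y)\leftarrow e_j(X,Y)\qquad g\leftarrow N_0(s,t)\\
N(X,Y)\leftarrow e_j(X,Y)\quad\text{for each production }N\to j\\
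N(X,Z)\leftarrow N'(X,Y)\wedge N''(Y,Z)\quad\text{for each production }N\to N'N''.
\end{gathered}$$
The program $F$ is
$$a(X)\leftarrow v(X)\qquad b(s)\qquad c(t)\qquad c(X)\leftarrow e_j(X,Y)\qquad b(Y)\leftarrow e_j(X,Y),$$
and $F^g$ results from adding $g$ to every body in $F$. Put $P=D+F$. Let $Q$ consist of $D$, $F^g$, the rules (4), and
$$c(X)\leftarrow e_j(X,Y)\wedge b(Y),\qquad\qquad b(Y)\leftarrow e_j(X,Y)\wedge c(X).\tag{5}$$
We prove that $P\sqsubseteq Q$ iff $\Gamma$ generates $\{0,1\}^+$.

*Suppose $\Gamma$ misses a word $j_1\dots j_n$, with $n\ge1$.* Take distinct constants $d_0=s,d_1,\dots,d_n=t$, and let $R$ consist of the facts $e_{j_i}(d_{i-1},d_i)$. The least model $I$ of $P+R$ is justified. It contains $a(d_i)$, $b(d_i)$ and $c(d_i)$ for all $i$. It does not contain $g$, so no rule of $F^g$ is applicable.

Assume that $I$ has an explanation under $Q+R$. The $n+3$ atoms $a(d_0),\dots,a(d_n),b(s),c(t)$ can only be labelled by instances of (4). For each $1\le i\le n$, at least one of $c(d_{i-1})$ and $b(d_i)$ also needs such an instance, since labelling both by (5) creates a cycle. This makes $2n+3$ different atoms, but (4) has only $2n+2$ applicable instances. So $I\notin\mathit{JM}(Q+R)$.

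*Suppose $\Gamma$ generates $\{0,1\}^+$.* Ground both programs over any finite $C\supseteq\{s,t\}$, and let $P$ meet $\langle I,<,A\rangle$. Each rule of $Q$ follows classically from a rule of $P$, so $I\models Q$.

List the arcs of $I$ in the order $<$. Let $E_0$ be the longest initial segment of this list that contains no directed path from $s$ to $t$. Let $W$ be the set of constants reachable from $s$ through $E_0$, so that $s\in W$ and $t\notin W$. For each $d$ with $v(d)\in I$ we have $a(d)\in I$, and we define the selection $\tau$ on the instances of (4) for $d$ as follows:

- the first rule selects $b(d)$ if $d\in W$ and $b(d)\in I$, and selects $a(d)$ otherwise;
- the second rule selects $c(d)$ if $d\notin W$ and $c(d)\in I$, and selects $a(d)$ otherwise.

At least one of the two selects $a(d)$.

Fix $p\in I\setminus A$ and let $J=\mathit{Cn}_\tau(I_{<p})$. Since $J\subseteq I$, any rule whose body holds in $J$ is applicable in $I$. So $J$ satisfies all definite rules of $Q$, including those of $D$. We claim that $J\models F$. If $g\in J$, this follows from $J\models F^g$.

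Assume then that $g\notin J$. The arcs in $J$ contain no path from $s$ to $t$, because $\Gamma$ would generate its word and $D$ would yield $g$. No rule derives arcs, so the arcs in $J$ are those in $I_{<p}$, which form an initial segment of our list. Hence they all belong to $E_0$. We check the rules of $F$, using $I\models F$.

- If $v(d)\in J$, then $a(d)\in J$ by the choice of $\tau$.
- We have $v(s)\in J$, $s\in W$ and $b(s)\in I$, so $b(s)\in J$. Likewise, $t\notin W$ gives $c(t)\in J$.
- Let $e_j(d,d')\in J$. Then $v(d),v(d')\in J$ and $c(d),b(d')\in I$. As this arc is in $E_0$, either $d\notin W$ or $d'\in W$. So $\tau$ puts $c(d)$ or $b(d')$ in $J$, and (5) supplies the other.

This proves the claim, so $J$ is a model of $P$ containing $I_{<p}$. Since $P$ is definite and meets the schedule, Proposition 2(ii) gives $p\in J$. The selection $\tau$ does not depend on $p$, so $Q$ meets the schedule as well. By Theorem 1 and Proposition 5, $P\sqsubseteq Q$. □

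Disjunction in $Q$ is necessary for this result, whatever the form of $P$.

**Proposition 6.** If $Q$ is non-disjunctive, then $P\sqsubseteq Q$ iff $\mathit{gr}(P,K^+)\sqsubseteq\mathit{gr}(Q,K^+)$. In particular, this case is decidable.

*Proof.* First let the programs be ground. We claim that $P\sqsubseteq Q$ iff, for every $I\models P$:

1. $I$ satisfies each rule $r$ of $Q$;
2. $p\in\mathit{Cn}_\tau(B^+(r))$ for each applicable $r\in P$ and each $p\in H(r)\cap I$, where $\tau$ is the unique $I$-selection for $Q$.

Sufficiency is Corollary 1. Condition 1 is necessary because $P$ meets any schedule on $I$ with $A=I$. For condition 2, we may assume $p\notin B^+(r)$. Then $P$ meets the schedule with $A=I\setminus\{p\}$ that lists $B^+(r)$ first and $p$ next, and Proposition 2(ii) for $Q$ gives the condition.

Now suppose that a condition fails for the groundings over $C$, at some model $I$ and instance $r$. Let $C'$ consist of $K$ and the at most $k$ other constants of $r$, and restrict $I$ to the atoms over $C'$. Instances over $C'$ keep their truth value and their applicability, and the closure in condition 2 can only shrink. So the same condition fails over $C'$. By renaming and Proposition 5, entailment fails over $K^+$. The converse also follows from Proposition 5. □

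## 4 Related work

Explanations and justified models are due to Cabalar and Muñiz (2023). The closest later work is by Aguado et al. (2025), who identify justified models with the stable models of forks and with a relaxed form of the head-selection semantics of Shen and Eiter (2019). Our selections come from these papers. The strong entailment and equivalence used by Aguado et al. are those of forks, characterised by denotations in Aguado et al. (2019). Fork contexts may contain disjunctions read under minimal models, and Proposition 4 shows that this separates programs that no context separates under justified models.

For stable models, strong equivalence is equivalence in here-and-there (Lifschitz et al. 2001). It is coNP-complete for propositional programs (Lin 2002; Turner 2003) and coNEXP-complete with variables (Eiter et al. 2005). Theorems 3 and 5 place the justified version one level higher. For model existence the order is reversed: it is NP-complete for justified models (Aguado et al. 2025) and $\Sigma_2^P$-complete for stable ones (Eiter and Gottlob 1995). The rules $y_b(i)\leftarrow z$ in (2) borrow the saturation idea of the latter paper.

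Theorem 6 has no counterpart for stable models. By the argument of Lifschitz et al., their inclusion in all contexts holds iff every $I\models P$ satisfies $Q$, and every subset of $I$ that satisfies the reduct $Q^I$ also satisfies $P^I$. A failure involves a single ground rule, so it survives the restriction used in Proposition 6.

Eiter et al. (2004) characterised when disjunction can be eliminated under stable strong equivalence. Theorem 2 answers the same question for justified models. The program $N$ in its proof lets a rule produce any non-empty set of head atoms, as in the possible models of Sakama and Inoue (1994).

Schedules resemble the sequences of assumed and produced constraints with which de Boer and Palamidessi (1991) gave a fully abstract semantics to concurrent constraint programs. The encoding of grammars in Theorem 6 is due to Shmueli (1993). His undecidability result for Datalog relies on restricting the predicates that the input may contain. When arbitrary facts may be added, containment of Datalog programs is decidable (Sagiv 1988). Our contexts are unrestricted, and the difficulty comes instead from the limited supply of disjunctive instances. Multiplicities are also known to make containment undecidable for unions of conjunctive queries under bag semantics (Ioannidis and Ramakrishnan 1995).

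## 5 Conclusions

We have characterised strong entailment and strong equivalence under justified models by the schedules that a program meets, and shown that both are $\Pi_2^P$-complete for propositional programs. The equivalence agrees with the usual one on non-disjunctive programs, but in general differs from those of stable models and of forks. For safe, function-free programs, equivalence is decided by a single grounding and is $\mathrm{coNEXP}^{\mathrm{NP}}$-complete, whereas two disjunctive rules make entailment undecidable. We leave open the search for a complete set of syntactic transformations for $\equiv$, and the corresponding questions for supported models, whose graphs may contain cycles.
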